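# Learning to Signal with Invention: Hidden Ascent, Almost-Sure Global Optimality, and Sharp Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines whether reinforcement learners that can invent signals always learn to communicate optimally. In the model of Alexander, Skyrms, and Zabell, a sender and a receiver reinforce successful choices in separate urns, and the sender occasionally tries a new signal. Simulations indicate that invention avoids the pooling traps of fixed vocabularies. We prove this for every finite common-reward table, every prior, and any number of independent receivers. There are three results. First, the local updates jointly ascend the expected reward, and the reward obtained in each state converges although the vocabulary is unbounded. Second, the limit is globally optimal with probability one, for every positive invention weight and from every initial vocabulary. Third, in Lewis games started without signals, the number of failures in $T$ rounds is almost surely $(\log T)^{2+o(1)}$.

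## 1 Introduction

Signaling games are the basic model of emergent communication (Lewis 1969). A sender observes a state and chooses a signal, a receiver observes the signal and chooses an act, and both obtain the same reward. The standard learning rule chooses each option in proportion to its accumulated reward (Roth and Erev 1995). With two equally likely states, two signals, and two acts, this rule learns perfect communication almost surely (Argiento et al. 2009).

That guarantee fails in larger games. With three or more equally likely states, every fixed vocabulary leads with positive probability to a limit in which several states share one signal (Hu, Skyrms, and Tarrès 2011). Skyrms (2010) and Alexander, Skyrms, and Zabell (2012) therefore let the sender invent signals, and observed efficient communication in simulations. Whether it emerges with probability one has, to our knowledge, remained open.

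The question is delicate for three reasons. Invention becomes rare, and a new signal starts with constant weight against competitors of linear weight. A new signal is also available in every state, so other states can change its meaning. Finally, the dimension of the process grows without bound, so finite-dimensional stochastic approximation does not apply directly.

We answer the question affirmatively and in greater generality. Our contributions are the following.

- We show that the independent updates ascend one centralized objective up to summable errors. A gradient inequality that is uniform in the vocabulary size then gives convergence of the reward in each state.
- We prove almost-sure global optimality for all finite common-reward games with one sender and any number of receivers. No genericity or uniqueness assumption is needed.
- We find the asymptotic vocabulary size in every such game, and the almost-sure polylogarithmic order of the regret in Lewis games.

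**Notation.** Quantities at time $t\ge1$ are evaluated before round $t$, and we often suppress $t$. The history is $\mathcal F_t$, the corresponding conditional expectation is $\mathbb E_t$, and $\Delta$ denotes the change during round $t$. Positive constants $c,C$ may depend on the game and the initialization. Constants in almost-sure asymptotic statements may be random. For a product law $\omega$, the quantity $V_\omega(f)$ is the sum, over coordinates, of the variance of the conditional mean of $f$ given that coordinate.

## 2 Signaling Model with Invention

### 2.1 System Model

There are $n$ states with probabilities $\pi_i>0$, one sender, and $N\ge1$ receivers. Receiver $\ell$ has a finite act set $\mathcal A_\ell$. Let $\mathcal A=\prod_\ell\mathcal A_\ell$ and $K=|\mathcal A|$.

In each round, the sender observes an independent state $i\sim\pi$ and broadcasts a signal. The receivers see only the signal and independently choose the components of $a\in\mathcal A$. Everyone then observes the same Bernoulli reward $R_t$ with mean $r_i(a)$. A round with $R_t=1$ is a *success*. Define

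$$
r_i^\star=\max_a r_i(a),\qquad \bar r_i=\frac1K\sum_a r_i(a),\qquad J^\star=\sum_i\pi_ir_i^\star .
$$

Thus $J^\star$ is the reward of a central controller who sees the state. We assume $r_i^\star>0$, since a state with no possible success never causes an update. A *Lewis game* has $N=1$, $K=n\ge2$, and $r_i(a)=\mathbf 1\{a=i\}$.

### 2.2 Urn Learning Rule for Each Player

For each established signal $s$, the sender keeps a weight $x_{is}$ in each state $i$, and each receiver keeps a weight for each of its acts. The initial vocabulary is any finite set, possibly empty, with arbitrary weights at least $1$. Fix an invention weight $\theta>0$ and put $X_i=\theta+\sum_sx_{is}$. A round in state $i$ proceeds as follows.

1. The sender uses signal $s$ with probability $p_{is}=x_{is}/X_i$. With the remaining probability $\theta/X_i$, it tries a new signal.
2. Each receiver draws an act in proportion to its weights for the signal, or uniformly if the signal is new.
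3. After a failure, nothing changes.
4. After a success, a new signal first becomes established, with weight $1$ in every state and for every act. Then, whether the signal is new or old, each player adds $1$ to the weight of the choice it just made.

For Lewis games, this is the process of Alexander, Skyrms, and Zabell (2012).

We now introduce quantities that no player observes. Let $q_s$ be the product law of the joint act after signal $s$, and set

$$
u_{is}=\mathbb E_{q_s}r_i,\qquad v_i=\sum_sp_{is}u_{is},\qquad J=\sum_i\pi_iv_i,
$$

$$
m_s=\sum_i\pi_ip_{is},\qquad \rho_s(a)=\sum_i\pi_ip_{is}r_i(a).
$$

In these formulas, the leftover mass $\theta/X_i$ is assigned to a dummy signal, answered by an added null act that forces reward $0$. Hence $p_i$ is a probability vector, and $J$ is within $\theta/X_{\min}$ of the conditional success probability, where $X_{\min}=\min_iX_i$.

Let $S(t)$ be the number of invented signals established so far, and let $Y_s=\sum_ix_{is}$. Each receiver's total weight for $s$ is within constant factors of $Y_s$, because both increase by $1$ at every success of $s$. Since $X_i\le Ct$, every established signal satisfies

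$$
\frac{p_{is}}{Y_s}\le\frac1{X_i},\qquad \frac{cY_s}{t}\le m_s\le\frac{Y_s}{X_{\min}}. \tag{1}
$$

## 3 Hidden Ascent of the Common Reward

We first show that the local updates improve $J$ on average. Define the stationarity measure and two error scales by

$$
D=\sum_i\pi_i\operatorname{Var}_{s\sim p_i}(u_{is})+\sum_{s:m_s>0}\frac{V_{q_s}(\rho_s)}{m_s},
$$

$$
h_t=\sum_i\Big(\frac{v_i}{X_i}+\frac1{X_i^2}\Big),\qquad \varepsilon_t=\frac{h_t}{X_{\min}}.
$$

**Proposition 1 (Ascent).** There is an $\mathcal F_t$-measurable $\alpha_t\ge cD_t/t$ such that, for every state $i$,

$$
|\mathbb E_t\Delta J-\alpha_t|\le C\varepsilon_t, \tag{2}
$$

$$
|\mathbb E_t\Delta v_i|\le C\big(\alpha_t+\sqrt{\alpha_th_t}+\varepsilon_t\big), \tag{3}
$$

$$
\mathbb E_t(\Delta v_i)^2\le C\varepsilon_t. \tag{4}
$$

*Proof sketch.* The sender's update, the receivers' update, and their interaction each contribute a nonnegative quadratic form to the drift of $J$. Only the dilution caused by a new signal is negative. Appendix A.1 gives the complete proof.

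Invention itself makes these errors summable.

**Lemma 1 (Summable errors).** Almost surely, $X_{\min}(t)\ge c\sqrt t$ for all large $t$, and

$$
\sum_{l\le t}h_l=O(\log t),\qquad \sum_t t^{1/3}\varepsilon_t<\infty .
$$

The proof is in Appendix A.2.

## 4 Convergence of the State Values

Proposition 1 and Lemma 1 imply that $J_t$ converges. The fate of a new signal, however, depends on the individual values $v_i$. To control them, we use a gradient inequality whose constants do not depend on the vocabulary.

**Lemma 2 (Vocabulary-free gradient inequality).** For every $\lambda\in[0,1]$, there are $c,\delta>0$ and $\beta\in(1,2)$ such that every profile $(p,q)$, on any finite signal set, with $|J-\lambda|<\delta$ satisfies

$$
D\ge c|J-\lambda|^\beta .
$$

*Proof.* Replace $p_{is}$ by $w_sp_{is}$, where $w_s\ge0$, and keep $q$ fixed. Impose the $2n$ linear equations

$$
\sum_sw_sp_{is}=1,\qquad \sum_sw_sp_{is}u_{is}=v_i .
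$$

Under these equations, the contribution of signal $s$ to $D$ is multiplied by $w_s$. Preserving $D$ is therefore one more linear equation. The vector $w\equiv1$ solves all of them, so Carathéodory's theorem gives a nonnegative solution with at most $2n+1$ nonzero entries. It thus suffices to consider $2n+1$ signals.

Write each probability vector as the coordinatewise square of a unit vector. Then $J$ is a polynomial on a fixed product of spheres, and its Riemannian gradient satisfies

$$
\|\nabla J\|^2=4\sum_i\pi_i^2\operatorname{Var}_{p_i}(u_{is})+4\sum_sV_{q_s}(\rho_s)\le4D .
$$

The inequality of Łojasiewicz (1965) states that a real-analytic function $f$ satisfies $\|\nabla f\|^2\ge c|f-f(z)|^\beta$ near any point $z$, for some $c>0$ and $\beta\in(1,2)$. Cover the compact set $\{J=\lambda\}$ by finitely many such neighborhoods, and take the smallest $c$ and largest $\beta$. By compactness, their union contains $\{|J-\lambda|<\delta\}$ for some $\delta>0$. ∎

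**Theorem 1 (Convergence in every state).** Almost surely, each $v_i(t)$ has a limit $v_i^\infty$, and $X_i(t)/t\to\pi_iv_i^\infty$.

*Proof sketch.* By Lemma 2, the ascent remaining after time $t$ is $O((\log t)^{-\kappa})$ for some $\kappa>1$. This makes the right side of (3) summable. Appendix A.3 gives the complete proof.

## 5 Global Optimality and Regret

### 5.1 Why Convergence Is Not Enough

Consider the Lewis game with three equally likely states. Suppose that states $1$ and $2$ share one signal, which the receiver answers with acts $1$ and $2$ in proportions $w$ and $1-w$. State $3$ uses all other signals, which are answered with act $3$. Then

$$
D=0,\qquad J=2/3,\qquad v=(w,1-w,1).
$$

Neither player can improve alone, however many signals exist. The example also shows that $v$ can vary along stationary profiles with the same $J$, so Theorem 1 does not follow from convergence of $J$ alone.

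To exclude such limits, define

$$
g_i(t)=\frac{\pi_it}{X_i(t)} .
$$

We always have $g_i\ge c$, and Theorem 1 gives $g_i(t)\to1/v_i^\infty\in[1,\infty]$. Call a pair $(i,a)$ with $r_i(a)>0$ a *type*. The conditional probability that an established signal $s$ has a success of type $(i,a)$ in round $t$ is

$$
\frac{g_i(t)}{t}\,x_{is}\,q_s(a)\,r_i(a). \tag{5}
$$

A signal dedicated to a best act for state $i$ should therefore grow with exponent $r_i^\star/v_i^\infty$. No signal can grow faster than linearly. The task is to show that some signal keeps this advantage despite its use in other states.

### 5.2 Two Invasion Results

The first result treats unbounded growth rates.

**Proposition 2 (No vanishing value).** Almost surely, $v_i^\infty>0$ for every $i$.

*Proof sketch.* States with limiting value zero sample their small weights much more often than other states do. A signal that starts among them stays among them with probability at least $1/2$, and it would then grow quadratically. Appendices A.4 and A.5 give the complete proof.

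The second result treats the remaining suboptimal limits.

**Proposition 3 (No suboptimal value).** The event that all $v_i^\infty$ are positive and $v_i^\infty<r_i^\star$ for some $i$ has probability zero.

*Proof sketch.* The weights of a single signal ascend a second product-policy objective, namely the growth exponent of that signal. An interval of regular values above $1$ acts as a barrier. A signal that starts above it may change its meaning, but with probability at least $1/2$ it keeps a superlinear growth rate. Appendices A.4 and A.6 give the complete proof.

### 5.3 Almost-Sure Global Optimality

**Theorem 2 (Global optimality).** For every game in Section 2, every $\theta>0$, and every initial vocabulary, almost surely

$$
v_i(t)\to r_i^\star\ \text{ for all } i,\qquad \frac1T\sum_{t\le T}R_t\to J^\star,\qquad \frac{S(t)}{\log t}\to\theta\sum_i\frac{\bar r_i}{r_i^\star}.
$$

*Proof.* Since $v_i\le r_i^\star$, the first limit follows from Theorem 1 and Propositions 2 and 3. The conditional success probability then tends to $J^\star$, and the martingale strong law gives the second limit. A new signal is established with conditional probability $(\theta/t)\sum_ig_i(t)\bar r_i$, and $g_i(t)\to1/r_i^\star$. The conditional Borel–Cantelli lemma, stated in Appendix A, gives the third limit. ∎

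With a single state, the signals carry no information, yet they remove the coordination traps among the receivers.

**Corollary 1 (Common-reward bandits).** If $n=1$, the average reward of the $N$ independent receivers converges almost surely to $\max_ar_1(a)$. This includes tables with strict suboptimal equilibria.

### 5.4 Sharp Regret in Lewis Games

In a Lewis game $J^\star=1$, so the regret $\operatorname{Reg}(T)=\sum_{t\le T}(1-R_t)$ counts the failures.

**Theorem 3 (Regret).** Consider a Lewis game with any positive prior, started from the empty vocabulary. Almost surely, $S(t)\sim\theta\log t$, the conditional failure probability is $(\log t)^{1+o(1)}/t$, and

$$
(1-o(1))\frac{\theta(n-1)}2(\log T)^2\le\operatorname{Reg}(T)\le(\log T)^{2+o(1)} .
$$

*Proof sketch.* Each signal causes failures at a rate proportional to its weight outside its leading state, divided by $t$. A comparison with an urn with quadratic feedback shows that this weight has a tail of order at most $w^{-\nu}$ for every $\nu<1$. There are about $\theta\log t$ signals. Appendix A.7 gives the complete proof.

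## 6 Related Work

**Reinforcement in signaling games.** Argiento et al. (2009) solved the equiprobable two-state game. Hu, Skyrms, and Tarrès (2011) treated equiprobable Lewis games with any fixed vocabulary. They proved that the expected reward increases on average and converges, and that pooling limits occur. Proposition 1 extends their monotonicity argument to general tables, several receivers, and invention. Recent work studies first-order methods in signaling games (Sahitaj, Tsikiridis, and Bichler 2026) and reinforcement learning in cheap talk (Calvano, Possnig, and Tolvanen 2026). Theorem 2 differs in guaranteeing the global optimum, with probability one, for every common-reward table.

**Equilibrium selection.** The idea that an unused message can destabilize an inefficient convention appears in Robson (1990) and in Blume, Kim, and Sobel (1993). Those are arguments about evolutionary stability. Other work reaches efficient outcomes through purpose-built exploration protocols (Marden, Young, and Pao 2014; Kiremitci, Donmez, and Sayin 2026). Here the learning rule is an existing one, and its rate of invention vanishes.

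**Ascent methods and urns.** Viewing independent common-reward updates as ascent on one product-policy objective goes back at least to Williams (1992). Li, Lai, and Wang (2026) use this view to establish stationarity and traps for gradient-bandit teams. We apply it both to the team reward and to the growth exponent of one signal. Łojasiewicz arguments for stochastic gradient methods in fixed dimension appear in Tadić (2015). The proof of Theorem 3 uses Rubin's exponential embedding (Davis 1990). Tail estimates for the losing color of an unperturbed feedback urn appear in Oliveira (2009).

## 7 Conclusion

Invention makes urn learning globally optimal in every finite common-reward game with one sender. Hidden ascent forces the reward in each state to converge, and any suboptimal limit would let a late signal grow faster than time. In Lewis games, the cost is a logarithmic vocabulary and $(\log T)^{2+o(1)}$ failures. These guarantees are asymptotic and pathwise. We do not bound the expected time needed to leave a trap, and rates for general tables and games with several senders remain open.

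## References

- Alexander, J. M., Skyrms, B., and Zabell, S. (2012). Inventing new signals. *Dynamic Games and Applications* 2.
- Argiento, R., Pemantle, R., Skyrms, B., and Volkov, S. (2009). Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications* 119.
- Blume, A., Kim, Y.-G., and Sobel, J. (1993). Evolutionary stability in games of communication. *Games and Economic Behavior* 5.
- Calvano, E., Possnig, C., and Tolvanen, J. (2026). The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035.
- Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields* 84.
- Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1.
- Hu, Y., Skyrms, B., and Tarrès, P. (2011). Reinforcement learning in signaling game. arXiv:1103.5818.
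- Kiremitci, S. T., Donmez, A. S., and Sayin, M. O. (2026). Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830.
- Lewis, D. (1969). *Convention*. Harvard University Press.
- Li, M., Lai, W., and Wang, H. (2026). Characterizing oblivious common-reward multi-player bandits. arXiv:2610.29673.
- Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHÉS notes.
- Marden, J. R., Young, H. P., and Pao, L. Y. (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52.
- Oliveira, R. I. (2009). The onset of dominance in balls-in-bins processes with feedback. *Random Structures & Algorithms* 34.
- Robson, A. J. (1990). Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144.
- Roth, A. E., and Erev, I. (1995). Learning in extensive-form games. *Games and Economic Behavior* 8.
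- Sahitaj, R., Tsikiridis, A., and Bichler, M. (2026). On the convergence of first-order methods in signaling games. arXiv:2611.10619.
- Skyrms, B. (2010). *Signals: Evolution, Learning, and Information*. Oxford University Press.
- Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications* 125.
- Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

## Appendix A: Omitted Proofs

Besides standard martingale convergence theorems and maximal inequalities, we use the conditional Borel–Cantelli lemma (Freedman 1973).

**(BC)** Let $\xi_t\in[0,C]$ be $\mathcal F_{t+1}$-measurable. Almost surely, either $\sum_t\xi_t$ and $\sum_t\mathbb E_t\xi_t$ are both finite, or both are infinite and the ratio of their partial sums tends to $1$.

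### A.1 Proof of Proposition 1

For a function $f$ on $\mathcal A$, let $(\Phi_sf)(a)$ be the change in $\mathbb E_{q_s}f$ after a success of $s$ with joint act $a$. Receiver $\ell$ moves its distribution toward $a_\ell$ by a fraction $\eta_\ell\in[c/Y_s,C/Y_s]$, with $\eta_\ell\le1$. In terms of the orthogonal Hoeffding decomposition $f=\sum_{I\subseteq[N]}f_I$ in $L^2(q_s)$,

$$
\Phi_sf=\sum_{I\ne\emptyset}\Big(\prod_{\ell\in I}\eta_\ell\Big)f_I .
$$

Thus $\Phi_s$ is symmetric and positive semidefinite on $L^2(q_s)$, and

$$
\|\Phi_s\|\le C/Y_s,\qquad \langle f,\Phi_sf\rangle\ge cV_{q_s}(f)/Y_s . \tag{6}
$$

We also have $\|r_i\|^2\le u_{is}$ in this space.

A success of type $(j,a)$ with an established signal $s$ has probability $\pi_jp_{js}q_s(a)r_j(a)$. It gives

$$
\Delta v_i=\mathbf 1\{i=j\}\frac{u_{is}-v_i+(1-p_{is})(\Phi_sr_i)(a)}{X_i+1}+p_{is}(\Phi_sr_i)(a). \tag{7}
$$

The first term contributes

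$$
\frac{\pi_i}{X_i+1}\Big(\operatorname{Var}_{p_i}(u_{is})+\sum_sp_{is}(1-p_{is})\langle r_i,\Phi_sr_i\rangle\Big)\ge0 \tag{8}
$$

to $\mathbb E_t\Delta v_i$. The second contributes $b_i=\sum_sp_{is}\langle\rho_s,\Phi_sr_i\rangle$. Although $b_i$ can be negative,

$$
B:=\sum_i\pi_ib_i=\sum_s\langle\rho_s,\Phi_s\rho_s\rangle\ge0 .
$$

Cauchy–Schwarz, (1), and (6) give

$$
b_i^2\le B\sum_sp_{is}^2\langle r_i,\Phi_sr_i\rangle\le CB\,v_i/X_i\le CBh_t . \tag{9}
$$

A new signal is established with probability at most $\theta/X_{\min}$. It receives weight $e\in\{1,2\}$ and some value $u\in[0,1]$ in state $i$, so

$$
\Delta v_i=\frac{eu}{X_i+e}-\frac{ev_i}{X_i+e}. \tag{10}
$$

The subtracted term has expectation at most $2\theta\varepsilon_t$.

Let $d_i$ be the sum of (8) and the expected contribution of the first term in (10). Then $d_i\ge0$ and $|\mathbb E_t\Delta v_i-d_i-b_i|\le C\varepsilon_t$. Put $\alpha_t=\sum_i\pi_id_i+B$. This gives (2), and (9) gives (3). The bound $\alpha_t\ge cD_t/t$ follows from (8), (6), and (1).

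For (4), the first term of (7) is at most $2/X_i$ in absolute value and is nonzero with probability at most $v_i$. The second term has second moment at most

$$
\sum_sm_sp_{is}^2\|\Phi_sr_i\|^2\le C\sum_s\frac{m_s}{Y_s}\cdot\frac{p_{is}}{Y_s}\cdot p_{is}u_{is}\le\frac{Cv_i}{X_{\min}X_i}.
$$

Invention contributes at most $4\theta/(X_{\min}X_i^2)$. All three contributions are at most $C\varepsilon_t$. ∎

### A.2 Proof of Lemma 1

A state minimizing $X_i$ establishes a new signal with conditional probability at least $c/X_{\min}$. These probabilities have infinite sum, since $X_{\min}(t)\le Ct$. By (BC) and monotonicity, for all large $t$,

$$
X_{\min}(t)\ge S(t)\ge\frac c2\sum_{l<t}\frac1{X_{\min}(l)}\ge\frac{c(t-1)}{2X_{\min}(t)} .
$$

This proves the first claim, and also $\sum_{l\le t}X_i(l)^{-2}=O(\log t)$.

Let $\xi_t=1/X_i(t)$ if round $t$ is a success in state $i$ with an established signal, and $\xi_t=0$ otherwise. Each such success raises $X_i$ by $1$, so $\sum_{l\le t}\xi_l=O(\log t)$. Since $\mathbb E_t\xi_t=\pi_iv_i/X_i$, (BC) gives $\sum_{l\le t}h_l=O(\log t)$.

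Finally, the block $2^j\le t<2^{j+1}$ contributes $O(j2^{-j/6})$ to $\sum_tt^{1/3}\varepsilon_t$. ∎

### A.3 Proof of Theorem 1

Let $\xi_{i,t}=\Delta v_i-\mathbb E_t\Delta v_i$. By (4) and Lemma 1, the martingale $\sum_tt^{1/6}\xi_{i,t}$ has finite predictable quadratic variation, so it converges almost surely. Summation by parts shows that $\sum_t\xi_{i,t}$ converges, with $\sum_{l\ge t}\xi_{i,l}=O(t^{-1/6})$. Lemma 1 also gives $\sum_{l\ge t}\varepsilon_l=O(t^{-1/3})$.

We now argue on a fixed sample path. Since $J$ is bounded, (2) implies that $\sum_t\alpha_t<\infty$, that $J_t$ has a limit $J_\infty$, and that

$$
U_t:=t^{-1/6}+\sum_{l\ge t}\alpha_l\le|J_\infty-J_t|+O(t^{-1/6}).
$$

Apply Lemma 2 with $\lambda=J_\infty$. For large $t$, with path-dependent constants,

$$
U_t^\beta\le C(D_t+t^{-1/6})\le Ct(\alpha_t+t^{-7/6})\le Ct(U_t-U_{t+1}).
$$

By convexity of $x\mapsto x^{1-\beta}$,

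$$
U_{t+1}^{1-\beta}-U_t^{1-\beta}\ge(\beta-1)U_t^{-\beta}(U_t-U_{t+1})\ge c/t .
$$

Hence $U_t=O((\log t)^{-\kappa})$, where $\kappa=1/(\beta-1)>1$.

On the block $2^j\le\log t<2^{j+1}$, we have $\sum\alpha_t=O(2^{-j\kappa})$ and $\sum h_t=O(2^j)$. By Cauchy–Schwarz, this block contributes $O(2^{-j(\kappa-1)/2})$ to $\sum_t\sqrt{\alpha_th_t}$, so that series converges. Now (3) gives $\sum_t|\mathbb E_t\Delta v_i|<\infty$, and $v_i(t)$ converges.

Finally, $0\le\Delta X_i\le2$ and $\mathbb E_t\Delta X_i=\pi_iv_i+O(1/X_{\min})$. The martingale strong law gives $X_i(t)/t\to\pi_iv_i^\infty$. ∎

### A.4 A Seeding Lemma

Fix a nonempty set $\mathcal T$ of types. An *$L$-seed* is an invented signal whose first $L$ successes, including the one that established it, have types in $\mathcal T$. The seed is *completed* at its $L$th success.

**Lemma 3.** Let $\mathcal G\subset(0,\infty)^n$ be a Borel set on which coordinate $j$ is bounded whenever state $j$ has a type outside $\mathcal T$. Fix $T$ and let

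$$
E=\{g(t)\in\mathcal G\text{ for all }t\ge T\}.
$$

Suppose that, for some $L$, we have $\Pr(E\mid\mathcal F_\sigma)\le1/2$ at every stopping time $\sigma\ge T$ at which an $L$-seed has just been completed. Then $\Pr(E)=0$.

*Proof.* We first show by induction on $L$ that, almost surely on $E$, there are infinitely many $L$-seeds. A $1$-seed is created with conditional probability at least $c/t$, so (BC) gives the base case.

For the inductive step, let $Q_t$ count the $L$-seeds that have exactly $L$ successes at time $t$. By (5), one of them becomes an $(L+1)$-seed with probability at least $c_LQ_t/t$. When $g(t)\in\mathcal G$, one of them has a success outside $\mathcal T$ with probability at most $C_LQ_t/t$.

Suppose there are only finitely many $(L+1)$-seeds. Then (BC) gives $\sum_tQ_t/t<\infty$, so no $L$-seed keeps exactly $L$ successes forever. On $E$, (BC) also shows that only finitely many $L$-seeds have their next success outside $\mathcal T$. There are then only finitely many $L$-seeds, contrary to the inductive hypothesis.

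For $m\ge T$, let $\sigma_m\ge m$ be the first time at which an $L$-seed has just been completed. Let $E_m\in\mathcal F_m$ be the event that $g(t)\in\mathcal G$ for $T\le t\le m$. Since $E\subseteq E_m\cap\{\sigma_m<\infty\}$ almost surely, conditioning at $\sigma_m$ gives $\Pr(E)\le\Pr(E_m)/2$. As $E_m$ decreases to $E$, we obtain $\Pr(E)=0$. ∎

### A.5 Proof of Proposition 2

Let $r_{\min}$ be the smallest positive entry of the table, and put $\mu=r_{\min}(3nK)^{-N}$. For a nonempty set $Z$ of states and an integer $\Gamma\ge1$, define

$$
\mathcal G=\{g:\ g_i\ge4n\Gamma/\mu\text{ for }i\in Z,\quad g_j\le\Gamma\text{ for }j\notin Z\}.
$$

If $Z=\{i:v_i^\infty=0\}$, then $g(t)$ eventually stays in such a set. There are countably many triples $(Z,\Gamma,T)$, so it suffices to verify the hypothesis of Lemma 3 for each. Let $\mathcal T$ consist of all types with state in $Z$, and take $L=K+4(5n)^n$.

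Follow the seed $s$ completed at time $\sigma$. Let $M_t$ count its successes from states in $Z$, and put

$$
\zeta_t=1+\sum_{j\notin Z}x_{js},\qquad \Pi_t=\prod_{i\in Z}x_{is},\qquad G_t=\prod_{l=\sigma}^{t-1}\Big(1+\frac\Gamma l\Big).
$$

Then $\zeta_\sigma\le n$, $\Pi_\sigma\ge L$, and $G_t\ge t/\sigma$. Let $\tau$ be the first $t\ge\sigma$ with $g(t)\notin\mathcal G$ or $M_t<\zeta_t$.

Before $\tau$, each receiver's total weight for $s$ is at most $K+M_t+\zeta_t\le3M_t$. Some type $(i,a)$ with $i\in Z$ accounts for at least $M_t/(nK)$ successes. Each receiver therefore plays its component of $a$ with probability at least $1/(3nK)$, so $\sum_{i\in Z}u_{is}\ge\mu$. By (5),

$$
\mathbb E_t\frac1{\Pi_{t+1}}=\frac1{\Pi_t}\Big(1-\sum_{i\in Z}\frac{g_iu_{is}}{t}\cdot\frac{x_{is}}{x_{is}+1}\Big)\le\frac1{\Pi_t}\Big(1-\frac{2n\Gamma}t\Big),
$$

and $\mathbb E_t\zeta_{t+1}\le(1+\Gamma/t)\zeta_t$. Hence $G_t^{2n}/\Pi_t$ and $\zeta_t/G_t$, stopped at $\tau$, are nonnegative supermartingales.

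By the maximal inequality, with conditional probability at least $1/2$,

$$
\Pi_t\ge\frac L4G_t^{2n}\quad\text{and}\quad\zeta_t\le4nG_t\qquad\text{for all finite }t\in[\sigma,\tau].
$$

On this event, for the same times $t$,

$$
M_t\ge\max_{i\in Z}x_{is}-1\ge\Pi_t^{1/n}-1\ge4nG_t^2\ge\zeta_t .
$$

If $E$ also held, then $\tau=\infty$ and $M_t\ge(t/\sigma)^2$ for all $t\ge\sigma$. This contradicts $M_t\le t$. Thus $\Pr(E\mid\mathcal F_\sigma)\le1/2$. ∎

### A.6 Proof of Proposition 3

Fix $\gamma\in(0,\infty)^n$ with $\Lambda^\star:=\max_i\gamma_ir_i^\star>1$. We will find $\eta>0$ such that $g(t)$ almost surely does not remain eventually in

$$
\mathcal G=\{g:|g_i/\gamma_i-1|<\eta\text{ for all }i\}.
$$

Countably many of these open sets cover all such $\gamma$. Since $g_i(t)\to1/v_i^\infty$, this proves the proposition.

**A barrier.** Put $A(i,a)=\gamma_ir_i(a)$. For a product law $\omega$ on the $N+1$ coordinates $(i,a_1,\dots,a_N)$, let $\Lambda(\omega)=\mathbb E_\omega A$. In the sphere coordinates of Lemma 2, $\|\nabla\Lambda\|^2=4V_\omega(A)$. By Sard's theorem and compactness, the critical values of $\Lambda$ form a closed null set. We can therefore choose $1<\lambda_1<\lambda_2<\Lambda^\star$ and $\kappa>0$ such that

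$$
V_\omega(A)\ge\kappa\quad\text{whenever }\Lambda(\omega)\in[\lambda_1,\lambda_2]. \tag{11}
$$

**The drift of one signal.** For an invented signal $s$ with $M$ successes, take $\omega(i,a)=(x_{is}/Y_s)\,q_s(a)$. A success moves each factor of $\omega$ toward the observed coordinate by a fraction $1/M+O(M^{-2})$. Therefore, after a success of type $(i,a)$,

$$
\Delta\Lambda=\frac1M\Big(\mathbb E_\omega[A\mid i]-\Lambda+\sum_\ell\big(\mathbb E_\omega[A\mid a_\ell]-\Lambda\big)\Big)+O(M^{-2}).
$$

The implied constants here and in the next step are deterministic.

Suppose that $g(t)\in\mathcal G$. By (5), given $\mathcal F_t$ and a success of $s$, its type has law $(1+O(\eta))\,\omega(i,a)A(i,a)/\Lambda$. The corresponding conditional mean of $\Delta\Lambda$ is

$$
\frac1M\Big(\frac{V_\omega(A)}\Lambda+O(\eta)+O(1/M)\Big).
$$

Other rounds leave $\Lambda$ unchanged. By (11), we can choose $\eta$ small and $L$ large so that $(1-\eta)\lambda_1>1$ and

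$$
\mathbb E_t\Delta\Lambda\ge0\quad\text{whenever }g(t)\in\mathcal G,\ M\ge L,\ \Lambda\in[\lambda_1,\lambda_2]. \tag{12}
$$

**Staying above the barrier.** Let $\mathcal T$ consist of one type maximizing $A$, and put $d=\lambda_2-\lambda_1$. For large $L$, a seed completed at time $\sigma$ has $\Lambda>\lambda_2$, and all later jumps of $\Lambda$ are at most $d/4$ in size.

The sum of the squares of these jumps is at most $\sum_{M\ge L}C/M^2$. By Doob's inequality, after enlarging $L$, the martingale part of $\Lambda$ started at $\sigma$ stays in $[-d/4,d/4]$ with conditional probability at least $1/2$.

On the intersection of this event with $E$, the value $\Lambda$ never falls below $\lambda_1$. Otherwise, consider its last visit above $\lambda_2$ before its first visit below $\lambda_1$. The next step loses at most $d/4$. By (12), all subsequent steps up to that first visit together lose at most $d/2$. The total loss is less than $d$, a contradiction.

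On this intersection, (5) shows that $s$ succeeds with conditional probability at least $(1-\eta)\lambda_1M_t/t$. Let $\xi_t=\mathbf 1\{s\text{ succeeds in round }t\}/M_t$ for $t\ge\sigma$. Then

$$
\sum_{l=\sigma}^t\xi_l\le1+\log t,\qquad \sum_{l=\sigma}^t\mathbb E_l\xi_l\ge(1-\eta)\lambda_1\log(t/\sigma).
$$

By (BC), the intersection is a null event. Hence $\Pr(E\mid\mathcal F_\sigma)\le1/2$, and Lemma 3 applies. ∎

### A.7 Proof of Theorem 3

Theorem 2 gives $g_i(t)\to1$ and $S(t)\sim\theta\log t$. Number the signals $s=1,2,\dots$ in order of creation. The receiver's weight for act $i$ after signal $s$ equals $x_{is}$. Thus $x_{is}$ increases with conditional probability $g_ix_{is}^2/(tY_s)$, and the conditional failure probability is

$$
f_t=\sum_i\frac{g_i}{t}\Big[\theta\Big(1-\frac1n\Big)+\sum_sx_{is}\Big(1-\frac{x_{is}}{Y_s}\Big)\Big].
$$

Let $W_s=Y_s-\max_ix_{is}$, which is nondecreasing in time. Since $W_s\le\sum_ix_{is}(1-x_{is}/Y_s)\le2W_s$,

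$$
(1-o(1))\sum_sW_s\le tf_t\le(2+o(1))\sum_sW_s+O(1). \tag{13}
$$

Moreover,

$$
n-1\le W_s\le(n-1)\max_{i\ne j}\min(x_{is},x_{js}). \tag{14}
$$

The lower bounds in the theorem follow from (13), (14), and (BC). For the upper bounds, it suffices to prove that almost surely

$$
\sum_{s\le S}W_s(\infty)\le S^{1+o(1)}\qquad\text{as }S\to\infty. \tag{15}
$$

**Step 1: A preliminary rate.** Put $P_t=\prod_{l<t}(1+\max_ig_i(l)/l)$, so that $P_t=t^{1+o(1)}$. For $i\ne j$,

$$
\mathbb E_t\Delta(x_{is}x_{js})=x_{is}x_{js}\frac{g_ix_{is}+g_jx_{js}}{tY_s}\le x_{is}x_{js}\frac{\max(g_i,g_j)}{t}.
$$

From the creation of $s$ onward, $x_{is}x_{js}/P_t$ is therefore a nonnegative supermartingale with initial value at most $2$. Its supremum is finite and exceeds $s^2$ with probability at most $2/s^2$. By Borel–Cantelli, $x_{is}x_{js}=O(s^2P_t)$ uniformly in $s$ and $t$.

Since $S(t)=O(\log t)$, (14) yields $\sum_sW_s(t)\le t^{1/2+o(1)}$. By (13) and (BC), there are at most $t^{1/2+o(1)}$ failures before time $t$. Now $X_i$ equals $\theta+S(t)$, plus the number of occurrences of state $i$, minus the number of failures in state $i$. The law of the iterated logarithm gives

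$$
|g_i(t)/g_j(t)-1|\le t^{-1/2+o(1)} .
$$

Fix $\nu\in(0,1)$, and put $k=1/(1-\nu)$ and $\delta_m=m^{-2/3}/(2k)$. Let $H_T$ be the event that

$$
|g_i/g_j-1|\le\delta_{\min(x_{is},x_{js})} \tag{16}
$$

for all $t\ge T$, all established $s$, and all $i\ne j$. Since $\min(x_{is},x_{js})\le W_s\le t^{1/2+o(1)}$ uniformly in $s$, almost surely $H_T$ holds for some $T$.

**Step 2: The unperturbed urn.** Consider the chain that moves from $(x,y)$ to $(x+1,y)$ with probability $p=x^2/(x^2+y^2)$, and to $(x,y+1)$ otherwise. Let $\varphi(x,y)$ be the probability that both coordinates eventually reach at least a given integer $w$. Then

$$
\varphi(x,y)=p\,\varphi(x+1,y)+(1-p)\,\varphi(x,y+1).
$$

Realize this chain by two independent birth processes with rate $m^2$ at level $m$, observed until the first explosion. Suppose that $x,y\le T+1<w$. Let $\tau_1,\tau_2$ be the hitting times of $w$, and let $e_1,e_2$ be the remaining times until each process explodes. These four variables are independent, and $\mathbb Ee_1=\mathbb Ee_2\le2/w$.

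Both coordinates reach $w$ before the first explosion only if $|\tau_1-\tau_2|\le e_1+e_2$. The difference $\tau_1-\tau_2$ has density at most $(T+1)^2$, because it contains an independent exponential summand of rate $x^2$. Therefore

$$
\varphi(x,y)\le8(T+1)^2/w . \tag{17}
$$

**Step 3: Comparison.** Fix a signal and a pair of states. At a time when (16) holds, label the pair so that $x=x_{is}\le y=x_{js}$, breaking ties by index. Put $\kappa=g_i/g_j$. Given that one of the two weights increases, $x$ does so with probability

$$
\tilde p=\frac{p\kappa}{1+p(\kappa-1)} .
$$

Let $\psi=\exp(-k\delta_x^2)$. Hölder's inequality gives

$$
\tilde p\,\psi\,\varphi(x+1,y)^\nu+(1-\tilde p)\,\varphi(x,y+1)^\nu\le\varphi(x,y)^\nu\left[\frac{p(\kappa\psi)^k+1-p}{(1+p(\kappa-1))^k}\right]^{1/k}.
$$

With $z=k(\kappa-1)\in[-1/2,1/2]$, we have $(\kappa\psi)^k\le e^{z-z^2}\le1+z$. The numerator in the bracket is thus at most $1+pz$. The denominator is at least $1+pz$ by Bernoulli's inequality, so the bracket is at most $1$.

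Start at the later of $T$ and the creation time of $s$, when both weights are at most $T+1$. Let $\Psi_t$ be the product of the factors $\psi$ over the subsequent steps in which the weight labeled $x$ increases. We have shown that $\Psi_t\,\varphi(x_{is},x_{js})^\nu$ is a supermartingale until (16) first fails.

Each level $m$ contributes at most two factors, so $\Psi_t\ge\exp(-2k\sum_m\delta_m^2)>0$. Also, $\varphi=1$ once both weights reach $w$. The maximal inequality and (17) give

$$
\Pr\Big(H_T\cap\big\{\sup_t\min(x_{is},x_{js})\ge w\big\}\Big)\le C_{T,\nu}\,w^{-\nu},
$$

uniformly in $s$.

**Step 4: Summation.** By (14) and the last bound, $\sup_s\mathbb E[\mathbf 1_{H_T}W_s(\infty)^{\nu^2}]<\infty$. Hence $\sum_ss^{-1/\nu}W_s(\infty)^{\nu^2}$ is finite almost surely on each $H_T$, and so almost surely. It follows that

$$
\sum_{s\le S}W_s(\infty)\le\Big(\sum_{s\le S}W_s(\infty)^{\nu^2}\Big)^{1/\nu^2}=O\big(S^{1/\nu^3}\big).
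$$

Letting $\nu\uparrow1$ along a sequence proves (15). Now (13) gives $f_t=(\log t)^{1+o(1)}/t$, and (BC) gives the upper bound on the regret. ∎
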